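# HOW FEW PROXY ENTRIES REMOVE A CONFOUNDING EFFECT? A MINIMAX REGRET STAIRCASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to optimize under confounding is to complete a low-rank matrix of proxy features and adjust for the recovered confounders. We determine what is achievable when this matrix is far too sparse to complete. There are $n$ records, $m\ge2$ hidden confounders and $b$ proxies, and only $n^\theta$ uniformly sampled entries are observed, with $0<\theta<1$. The model is Lipschitz and satisfies overlap. Let $k\le m$ be the largest integer with $k(1-\theta)<1$. Suppose the proxies are Gaussian, the loading vectors are i.i.d. and bounded with a bounded density, and $m\le b\le n^\epsilon$ for a small $\epsilon>0$. Then the minimax regret against the best proxy-based decision, averaged over the loadings, has exact order
$$b^{-k/(m-k)}+\frac{\log\log n}{\log n},$$
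with the first term absent when $k=m$. For $\theta>1/2$ the loadings need not be known. For $\theta\le1/2$, unknown rotation-invariant loadings force constant regret when the new case reveals no proxy. For fixed $b$, almost all loadings, and Gaussian or Poisson proxies, regret can vanish if and only if the number of observed entries grows faster than $n^{1-1/m}$.

## 1 INTRODUCTION

Prescriptive methods learn decisions from past contexts, decisions and outcomes (Bertsimas & Kallus, 2020). They can fail when a hidden variable influenced both the past decisions and their outcomes. *A Proxy Matrix-Based Framework for Contextual Stochastic Optimization under Confounding Effect* (Anonymous, n.d.), which we call the PMFI paper, addresses this with exponential family matrix completion. Its Theorem 4 reports regret of order
$$n^{-1/(2p+2m)}\vee\sqrt{r^5b^2\log b/|\Omega|}\tag{1}$$
up to logarithms. Here $p$ is the decision dimension, $r$ is the rank, and $\Omega$ lists the uniformly sampled entries. The sampling requirement, $|\Omega|\gtrsim rb\log b$, does not involve $n$. It therefore admits matrices in which almost every row is empty. We ask how well any method can perform on such data.

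Existing latent-factor adjustments use many measurements per unit (Kallus et al., 2018; Feng, 2020; Abadie et al., 2024). Proximal methods impose completeness conditions on jointly observed proxies (Miao et al., 2018). Closest to our sampling regime is one-sided matrix completion (Cao et al., 2023; Zhang et al., 2026), which recovers second moments and column factors from as few as two entries per row. We borrow that idea to learn the loadings, but second moments do not determine a nonparametric confounding effect.

The remaining problem is tomographic, because a row with $k$ entries shows a noisy $k$-dimensional projection of its confounders. Polynomials vanishing on the projection subspaces govern uniqueness (Lin & Pinkus, 1993). With $J$ freely chosen subspaces, the best approximation rate for Lipschitz functions is $J^{-1/(m-k)}$ (Maiorov, 1999, for $k=1$; Geuchen et al., 2024). Our $\binom bk$ subspaces cannot be chosen freely. They are spanned by the same $b$ vectors, which are random and may be unknown. To our knowledge, minimax regret in this regime has not been determined. Our contributions are the following.

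- We prove a lower bound of order $b^{-k/(m-k)}$ whenever $|\Omega|\le n^{k/(k+1)}$ and $1\le k<m$. It holds for every loading matrix and every proxy family in our model. A separate example shows the cost of unknown loadings below $\sqrt n$ entries.
- We construct a rule that estimates no individual confounder and attains the rates in the abstract. The main step shows that the subspaces spanned by random loadings resolve polynomials of the optimal degree, with enough stability to tolerate noise as $b$ grows.

## 2 SPARSE PROXY MODEL AND UNAVOIDABLE CONFOUNDING

### 2.1 Model and regret

Let $\mathbb B$ be the unit ball of $\mathbb R^m$, with uniform probability $\nu$. The dimension $m\ge2$ is known, and $b\ge m$. The decision set $\mathbb Q\subset\mathbb R^p$ is a nondegenerate compact box or a finite set with at least two points. Its uniform probability is $\lambda$.

The known utility $\pi(q;y)$ takes values in $[-1,1]$. We assume that two outcomes satisfy $\sup_q\pi(q;y^-)<\inf_q\pi(q;y^+)$. Pricing, with $\pi(q;y)=qy$, $q\in[1/2,1]$ and $y\in\{0,1\}$, is an example.

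**Assumption 1 (Lipschitz Model with Overlap)** *The records $(x_i,q_i,y_i)$ are i.i.d. The confounder $x$ has density $f$ with respect to $\nu$. Given $x$, the historical decision has density $e(q\mid x)\in[1/\Lambda,\Lambda]$ with respect to $\lambda$, where $\Lambda\ge2$ is fixed. The law of $y$ given $(x,q)$ is the same for historical and new decisions. Both $f$ and $\mu(x,q)=\mathbb E[\pi(q;y)\mid x,q]$ are $\Lambda$-Lipschitz.*

We write $\mathcal P$ for this class of laws.

**Assumption 2 (Proxy Generation)** *The loading matrix $V$ has columns $v_1,\dots,v_b\in\mathbb B$. Given the records, the entries $Z_{ij}$ are independent. Entry $Z_{ij}$ has density $\exp(za-G_j(a))$ with respect to a base measure, where $a=v_j^\top x_i$. These families are known, come from a fixed finite list, and have $G_j$ finite on $\mathbb R$.*

By Gaussian proxies we mean $Z_{ij}\sim\mathcal N(v_j^\top x_i,1)$.

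**Assumption 3 (Uniform Observations)** *$\Omega$ consists of $M\le n$ i.i.d. uniform draws from $[n]\times[b]$, independent of everything else. The data $\mathbb D$ contain all pairs $(q_i,y_i)$, the list $\Omega$, and the entries it indexes.*

An independent new case has confounder $x$ and reveals the proxies $z$ in a given set $S_0\subseteq[b]$. Unless stated otherwise, $S_0$ is arbitrary. A rule maps $(\mathbb D,z)$ to a decision $\hat q$. It is *informed* if it may also use $V$, and *blind* otherwise. Its worst-case regret is
$$\mathcal R(\hat q,V)=\sup_{P\in\mathcal P}\ \mathbb E\Big[\max_{q\in\mathbb Q}\mathbb E[\mu(x,q)\mid z]-\mu(x,\hat q)\Big].\tag{2}$$

The benchmark in (2) is the partial-information optimum of the PMFI paper, so a rule is not charged for being unable to see the new confounder. Regret against the full-information optimum adds a nonnegative term that no rule can influence. Our lower bounds therefore apply to it too.

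Define
$$N_k=\frac{M^k}{n^{k-1}},\qquad \rho_k(b)=b^{-k/(m-k)}\quad(k<m),\qquad\rho_m(b)=0.$$
Positive constants $c,C$ may depend on $m,\Lambda,\mathbb Q,\pi$ and the list of families. Where $\theta$ or a density bound appears, they may depend on it as well. They never depend on $n,b,M,V$ or $S_0$.

### 2.2 Regret caused by sparsity

**Theorem 1 (Lower Bounds for Every Loading Matrix)** *Under Assumptions 1–3, the following hold for every $V$ and every informed rule.*

*(i) For $1\le k<m$, we have $\mathcal R(\hat q,V)\ge c\,6^{-N_{k+1}}\rho_k(b)$.*

*(ii) If the proxies are Gaussian and $M\le n^\theta$ for a fixed $\theta<1$, then $\mathcal R(\hat q,V)\ge c\log\log n/\log n$ for $n\ge n_0(\theta)$.*

The quantity $N_{k+1}$ bounds the expected number of rows with more than $k$ entries. Part (i) constructs a confounding effect that all shorter rows miss entirely. Its proof also applies to noiseless proxies.

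**Theorem 2 (Lower Bound for Unknown Loadings)** *Suppose Assumptions 1–3 hold, $M\le n/2$ and $S_0=\emptyset$. Let the columns of $V$ be i.i.d. from a rotation-invariant law on $\mathbb B$. Then, for every $b$, every blind rule satisfies*
$$\mathbb E_V\mathcal R(\hat q,V)\ge c\,e^{-M^2/n}.$$

If the new row is sampled like the historical ones and $M=o(n)$, then it is empty with probability tending to one. Thus $S_0=\emptyset$ is the typical case under that sampling scheme.

***Relation to the PMFI bound.*** Theorem 1 rules out an expected-regret guarantee of the form (1) over $\mathcal P$. The PMFI paper additionally assumes a bounded spectral norm for the parameter matrix and a row-wise error bound for its estimator. We impose neither, so we do not claim a formal counterexample to its theorem.

## 3 MOMENT-BASED DECISION-MAKING FRAMEWORK

A nuclear-norm estimator sets every empty row to zero. We instead pool the nonempty rows to estimate population moments.

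### 3.1 Structure of the observable moments

**Assumption 4 (Estimable Powers)** *For each $j$, each integer $r\ge1$ and each $\eta>0$, some function $\phi_{j,r}$ satisfies*
$$\sup_{|a|\le1}|\mathbb E_a\phi_{j,r}(Z)-a^r|\le\eta,\qquad\sup_{|a|\le1}\mathbb E_a\phi_{j,r}(Z)^2<\infty,$$
*where $Z$ follows family $j$ with parameter $a$. We set $\phi_{j,0}=1$.*

For Gaussian proxies, the monic Hermite polynomials have zero bias. For Poisson proxies, the falling factorial of order $l$ has mean $e^{la}$, so the Weierstrass theorem gives the assumption. Finite-valued proxies do not satisfy it.

Fix $1\le k\le m$ and a degree $d\ge2$. Let $\mathbb I$ be the set of multi-indices $\alpha\in\mathbb N_0^b$ with $|\alpha|\le d$ and at most $k$ nonzero entries. Define a matrix $\Phi(V)$ and its least singular value by
$$(V^\top x)^\alpha=\sum_{|\beta|\le d}\Phi_{\alpha\beta}(V)x^\beta\quad(\alpha\in\mathbb I),\qquad\sigma(V)=\min_{\|\xi\|=1}\|\Phi(V)\xi\|.$$
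Thus $\Phi(V)$ sends confounder moments to the moments visible in rows with $k$ entries.

We also use a classical Jackson kernel. With $\ell=2\lfloor d/(4m+8)\rfloor+1$, define, for any $d\ge1$,
$$\kappa_d(\sin\vartheta)=\Big(\frac{\sin\ell\vartheta}{\ell\sin\vartheta}\Big)^{2m+4}.$$
This is an even polynomial of degree at most $d$. Since $d/(4m+8)\le\ell\le d$,
$$0\le\kappa_d(r)\le C(1+dr)^{-2m-4}\ \text{ on }[0,1],\qquad\kappa_d(r)\ge c\ \text{ on }[0,1/d].\tag{3}$$

### 3.2 The two-step rule

Partition $\mathbb Q$ into cells $\mathbb Q_l$ of diameter at most $C/d$ and $\lambda$-mass at least $cd^{-p}$. Let $\Psi$ consist of the functions $1$, $\mathbf 1_{\mathbb Q_l}(q)$ and $\mathbf 1_{\mathbb Q_l}(q)\pi(q;y)$. Since $f\le1+2\Lambda$, there is a constant $R\ge1$ such that
$$R^{-2}I\preceq\Sigma:=\mathbb E[xx^\top]\preceq I\quad\text{throughout }\mathcal P.$$

***Step 1. Moments of the confounders.*** For $\alpha\in\mathbb I$ and $\psi\in\Psi$, put $\gamma_\alpha(\psi)=\mathbb E[(V^\top x)^\alpha\psi(q,y)]$. Let $\hat\gamma_\alpha(\psi)$ be the average of
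$$\psi(q_i,y_i)\prod_j\phi_{j,\alpha_j}(Z_{ij})$$
over the rows that reveal the support of $\alpha$. An empty average is zero.

An informed rule sets $\hat W=V$. When $k\ge2$, the estimates with $|\alpha|=2$ and $\psi=1$ form an estimate $\hat\Gamma$ of $V^\top\Sigma V$. A blind rule takes $\hat W$ to minimize $\|W^\top W-\hat\Gamma\|_F$ over $m\times b$ matrices with columns in $\mathbb B$. In both cases, set
$$\hat\xi(\psi)\in\arg\min_{\|\xi\|_\infty\le R^d}\|\Phi(\hat W)\xi-\hat\gamma(\psi)\|.$$

***Step 2. Decision from the moments.*** Let $K(u)$ be the multiple of $\kappa_d(\|u\|/2R)$ that integrates to one over $2R\mathbb B$. Expand $K(u-w)=\sum_\beta K_\beta(u)w^\beta$ and form $\sum_\beta K_\beta(u)\hat\xi_\beta(\psi)$. For the three types of $\psi$, call the results $\hat a(u)$, $\hat a_l(u)$ and $\hat h_l(u)$, respectively.

Put $\hat F_l=\hat a\cdot\mathrm{clip}(\hat h_l/\hat a_l)$, where clipping is to $[-1,1]$ and division by zero gives zero. Choose a fixed representative of a cell that solves
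$$[\text{Moment model}]\qquad\max_l\int_{R\mathbb B}\hat F_l(u)\,p(z\mid\hat W^\top u)\,du.$$
Here $p(z\mid\cdot)$ is the likelihood of the new case's revealed proxies.

## 4 THEORETICAL GUARANTEE

**Theorem 3 (Fixed Number of Proxies)** *Suppose Assumptions 1–4 hold. Fix $b$ and $1\le k\le m$, and suppose $N_k\to\infty$ as $n\to\infty$. There are rules, blind if $k\ge2$, such that for Lebesgue-almost every $V$,*
$$\limsup_{n\to\infty}\mathcal R(\hat q,V)\le C\rho_k(b).$$
*Consequently, for almost every $V$, regret can tend to zero if and only if $M/n^{1-1/m}\to\infty$.*

Together with Theorem 1, this gives a plateau of order $b^{-k/(m-k)}$ throughout $n^{1-1/k}\ll M\le n^{1-1/(k+1)}$, for each $k<m$. The next theorem lets $b$ grow and accounts for noise.

**Theorem 4 (The Minimax Staircase)** *Suppose Assumptions 1–3 hold with Gaussian proxies. Let the columns of $V$ be i.i.d. with a fixed bounded density on $\mathbb B$. Fix $0<\theta<1$, put $M=\lfloor n^\theta\rfloor$, and let $k\le m$ be the largest integer with $k(1-\theta)<1$. There is $\epsilon>0$ such that, for all large $n$ and uniformly over $m\le b\le n^\epsilon$,*
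$$\inf_{\hat q\ \mathrm{informed}}\mathbb E_V\mathcal R(\hat q,V)\ \asymp\ \rho_k(b)+\frac{\log\log n}{\log n}.\tag{4}$$
*If $\theta>1/2$, a blind rule attains this order.*

The second term is the familiar rate for recovering a compactly supported Gaussian mixing law by moments (Wu & Yang, 2020). Our ratio estimator follows the idea of deconvolution regression (Fan & Truong, 1993). The first term measures the confounding that remains because too few proxies are seen together.

## 5 A WORKED EXAMPLE

Take $m=5$, as in the synthetic experiment of the PMFI paper. Let the proxies be Gaussian, the loadings uniform on $\mathbb B$, and $S_0=\emptyset$. For $5\le b\le n^\epsilon$, Theorems 2 and 4 give the following orders, where $\delta_n=\log\log n/\log n$.

| Exponent in $M=n^\theta$ | Informed rules | Blind rules |
|---|---|---|
| $0<\theta\le1/2$ | $b^{-1/4}+\delta_n$ | $1$ |
| $1/2<\theta\le2/3$ | $b^{-2/3}+\delta_n$ | $b^{-2/3}+\delta_n$ |
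| $2/3<\theta\le3/4$ | $b^{-3/2}+\delta_n$ | $b^{-3/2}+\delta_n$ |
| $3/4<\theta\le4/5$ | $b^{-4}+\delta_n$ | $b^{-4}+\delta_n$ |
| $4/5<\theta<1$ | $\delta_n$ | $\delta_n$ |

Fix $b$ and let $M\to\infty$. Spreading $M$ entries over $M^{1.1}$ records permits vanishing regret. Spreading them over $M^{1.8}$ records leaves regret of order $b^{-2/3}$. The second term of (1) is the same for both datasets, and its first term favors the larger one.

## 6 CONCLUSION

Under uniform sampling, the attainable regret depends on how many proxies are observed together. With almost all loadings and Gaussian or Poisson proxies, confounding can be removed even though almost every row is empty. For fixed $b$, the threshold is $n^{1-1/m}$ entries. Our upper bounds do not cover finite-valued proxies, and we make no claim of computational efficiency.

## REFERENCES

Abadie, A., Agarwal, A., Dwivedi, R., & Shah, A. (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

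Anonymous (n.d.). A proxy matrix-based framework for contextual stochastic optimization under confounding effect. Manuscript.

Basu, S., & Bresler, Y. (2000). Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.*

Bertsimas, D., & Kallus, N. (2020). From predictive to prescriptive analytics. *Management Science.*

Bombieri, E., & Gubler, W. (2006). *Heights in Diophantine Geometry.* Cambridge University Press.

Cao, S., Liang, P., & Valiant, G. (2023). One-sided matrix completion from two observations per row. *ICML.*

Fan, J., & Truong, Y. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Geuchen, P., Salanevich, P., Schavemaker, O., & Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

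Joag-Dev, K., & Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*

Kallus, N., Mao, X., & Udell, M. (2018). Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS.*

Lin, V., & Pinkus, A. (1993). Fundamentality of ridge functions. *J. Approx. Theory.*

Logan, B. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Math. J.*

Maiorov, V. (1999). On best approximation by ridge functions. *J. Approx. Theory.*

Miao, W., Geng, Z., & Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika.*

Robins, J., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., & Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML.*

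Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*

Zhang, H. R., Zhang, Z., Nguyen, H. L., & Lan, G. (2026). One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

## APPENDIX

## A PROOFS

### A.1 Proofs for Section 2

Functions invisible to finitely many projections are classical in tomography (Logan, 1975). We need one that is bounded, Lipschitz and of constant $L^2$ norm. The reduction to polynomials below follows the strategy of Maiorov (1999) and Geuchen et al. (2024).

**Lemma 1** *Let $1\le k<m$, let $D\ge1$ be an integer, and let $\mathcal E$ be a family of at most $D^{m-k}$ subspaces of $\mathbb R^m$, each of dimension at most $k$. Call $r$ a test function if it is a polynomial of degree at most $D$, or a bounded measurable function of the orthogonal projection $P_Ex$ for some $E\in\mathcal E$. There is a $CD$-Lipschitz function $g:\mathbb B\to[-1,1]$ such that*
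$$\int g^2\,d\nu\ge c,\qquad\int gr\,d\nu=0\quad\text{for every test function }r.$$

*Proof of Lemma 1.* Put $N=AD$, where the integer $A$ will depend only on $m$. The first $m$ coordinates of a uniform point on the unit sphere of $\mathbb R^{m+2}$ have law $\nu$. We use this to regard functions on $\mathbb B$ as functions on that sphere.

Let $T$ be spherical convolution with the probability kernel proportional to $\kappa_N(\|\omega-\omega'\|/2)$. This operator is self-adjoint, contracts the sup norm, and commutes with orthogonal maps. Its values are polynomials of degree at most $N$. By the Funk–Hecke formula it acts as a scalar on each space of spherical harmonics, so it does not raise polynomial degree. By (3),
$$\|Tu-u\|_\infty\le C\,\mathrm{Lip}(u)/N.$$

Suppose $r$ depends only on $P_E\omega$, where $E\subseteq\mathbb R^m$. Then $Tr$ is invariant under the orthogonal maps fixing $E$ pointwise. Averaging its polynomial expression over these maps gives a polynomial in $P_E\omega$ and $\|P_{E^\perp}\omega\|^2=1-\|P_E\omega\|^2$. Hence $Tr$ is a polynomial in $P_E\omega$, with no increase in degree. This includes the case $E=\mathbb R^m$.

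It follows that $T$ maps all test functions into a single space $\mathcal K$ of polynomials on $\mathbb B$, with
$$\dim\mathcal K\le(D+1)^m+D^{m-k}(N+1)^k\le CN^m/A.$$

Let $h=c_1A^{1/m}/N$. For a small $c_1$ depending only on $m$, the ball $\mathbb B$ contains $J\ge ch^{-m}\ge2\dim\mathcal K$ disjoint balls of radius $h$. Call their centers $o_i$, and consider
$$g_0(x)=\sum_{i=1}^J\chi_i\,(1-\|x-o_i\|/h)_+.$$
The vectors $\chi\in[-1,1]^J$ with $g_0\perp\mathcal K$ form a nonempty polytope. At a vertex, at least $J-\dim\mathcal K\ge J/2$ coordinates equal $\pm1$. Choose a vertex. Then $|g_0|\le1$, $\mathrm{Lip}(g_0)\le1/h$, and $|g_0|\ge1/2$ on a set of volume at least $c$.

By self-adjointness, $Tg_0$ is orthogonal to every test function. Extend it by zero outside $\mathbb B$ and convolve it with a fixed smooth probability density rescaled to radius $1/N$. The result $g_1$ is supported in $2\mathbb B$ and satisfies
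$$|g_1|\le1,\qquad\mathrm{Lip}(g_1)\le CN,\qquad\|g_1-g_0\|_\infty\le\frac C{Nh}=\frac C{c_1A^{1/m}}.$$
Choose $A$ so that the last quantity is at most $1/4$, and set $g(x)=g_1(2x)$. Then $\int g^2d\nu\ge c$. Translates and dilates of test functions are test functions, so the orthogonality is preserved. $\square$

***A family of confounded laws.*** We perturb the propensity and the outcome together, as in Robins et al. (2009). Choose $\mu_0$ and $\Delta>0$ with
$$\pi(q;y^-)\le\mu_0-\Delta,\qquad\pi(q;y^+)\ge\mu_0+\Delta\quad\text{for all }q.$$
Choose a ball $U$ centered at some $q_0\in\mathbb Q$ with $0<\lambda(U)\le1/2$. Let $s=1$ on $U$ and $s=-\lambda(U)/(1-\lambda(U))$ elsewhere. Let $t:\mathbb Q\to[0,1]$ be Lipschitz and vanish outside $U$, with $t(q_0)=1$.

For a Lipschitz $g$ with $|g|\le1$ and a constant $w\in[2/3,2]$, define $P_g$ by $x\sim\nu$ and
$$e_g(q\mid x)=1+\frac{s(q)g(x)}2,\qquad\mu_g(x,q)=\mu_0+\varepsilon\,t(q)\Big(\frac1{1+g(x)/2}-w\Big).$$
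The outcome lies in $\{y^-,y^+\}$, with the probabilities that give mean utility $\mu_g$. If $0<\varepsilon\le c/(1+\mathrm{Lip}(g))$, then $|\mu_g-\mu_0|\le\Delta/2$ and $P_g\in\mathcal P$.

Since $s=1$ wherever $t\ne0$, we have $e_g\mu_g=e_g(\mu_0-\varepsilon tw)+\varepsilon t$. The conditional density of $(q,y)$ is therefore affine in $g(x)$:
$$p_g(q,y\mid x)=p_0(q,y)+p_1(q,y)g(x),\qquad|p_1|\le C.\tag{5}$$
Moreover $p_g\ge p_0/6$. Indeed, the propensity ratio is at least $1/2$, and each outcome probability ratio is at least $1/3$.

Write $\Theta(g)=\int(1+g/2)^{-1}d\nu$. The constant decision $q$ has value $\mu_0+\varepsilon t(q)(\Theta(g)-w)$ under $P_g$.

*Proof of Theorem 1.* Take $g$ from Lemma 1 and $\varepsilon=c/D$. Since $\int g\,d\nu=0$,
$$2\delta:=\Theta(g)-1=\int\frac{g^2/4}{1+g/2}\,d\nu\ge c.$$
Set $w=1+\delta$ in both $P_0$ and $P_g$.

Fix the data, including any randomization of the rule. The new pair $(x,z)$ has the same law in both models, so $\tau=\mathbb E[t(\hat q)\mid\mathbb D]$ is the same in both. The conditional regrets $R_0,R_g$ are nonnegative. Comparing with the constant decision $q_0$ in the second model gives
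$$R_0=\varepsilon\delta\tau,\qquad R_g\ge\varepsilon\delta-2\varepsilon\tau.$$
Considering $\tau\ge\delta/4$ and $\tau<\delta/4$ separately shows that $R_0+R_g\ge\varepsilon\delta^2/4$. If $\mathsf P_0,\mathsf P_g$ denote the two data laws, then
$$\mathcal R(\hat q,V)\ge\frac cD\int\min(d\mathsf P_0,d\mathsf P_g).\tag{6}$$

For (i), take $D=\lceil b^{k/(m-k)}\rceil$, and let $\mathcal E$ consist of the spans of $k$ columns of $V$. Condition on $\Omega$. By (5) and Lemma 1, a row with at most $k$ entries has the same law in both models, including its decision and outcome. Every other row has likelihood ratio at least $1/6$. If $B$ counts these other rows, then
$$\mathbb EB\le n\binom M{k+1}n^{-k-1}\le N_{k+1}.$$
The integral in (6) is at least $\mathbb E6^{-B}\ge6^{-N_{k+1}}$, by Jensen's inequality.

For (ii), take $\mathcal E=\emptyset$ and $D=\lceil3\log n/\log\log n\rceil$. Put $k_0=\lceil2/(1-\theta)\rceil$. With probability at least $1-1/n$, every row has at most $k_0$ entries. Consider such a row, with revealed set $S$, and let $\varphi$ be the standard Gaussian density. Cauchy–Schwarz with weight $\varphi$ gives
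$$\Big(\int\Big|\int g(x)\varphi(z-V_S^\top x)\,d\nu(x)\Big|dz\Big)^2\le\iint g(x)g(x')e^{\langle V_S^\top x,V_S^\top x'\rangle}d\nu(x)\,d\nu(x')\le\sum_{r>D}\frac{k_0^r}{r!}.$$
The last step expands the exponential and uses orthogonality to polynomials. The sum is $n^{-3+o(1)}$. By (5), the total variation distance between the data laws is at most $1/n+n^{-1/2+o(1)}$, uniformly in $b$ and $V$. Now apply (6). $\square$

*Proof of Theorem 2.* We construct an ambiguity in tomography with unknown view angles, a problem studied by Basu & Bresler (2000). In polar coordinates $(\varrho,\vartheta)$ for the first two coordinates of $u\in\mathbb R^m$, define
$$H_1(u)=u_1^4-u_2^4=\varrho^4\cos2\vartheta,\qquad H_2(u)=u_1^4-6u_1^2u_2^2+u_2^4=\varrho^4\cos4\vartheta.$$
Let $v'$ be obtained from $v$ by doubling $\vartheta$. Then $\|v'\|=\|v\|$ and $H_1(v')=H_2(v)$. Applying this map to every column gives a matrix $V'$ with the same law as $V$.

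Let $\chi\in C^4[0,\infty)$ vanish on $[1,\infty)$ and satisfy $\chi^{(4)}(r)=((r-\tfrac12)(1-r))_+$. Put $F(x)=\chi(\|x\|^2)$ and $f_i=H_i(\partial)F$. With derivatives of $\chi$ evaluated at $\|x\|^2$,
$$f_1=16H_1(x)\chi^{(4)}+48(x_1^2-x_2^2)\chi^{(3)},\qquad f_2=16H_2(x)\chi^{(4)}.$$
Both functions are Lipschitz and supported in $\mathbb B$.

On $\{\|x\|^2<1/2\}$, the function $f_2$ vanishes, while $f_1$ is a nonzero multiple of $x_1^2-x_2^2$. On the remaining shell, $f_1$ is a polynomial, which is nonzero by continuity. Thus $f_1\ne0$ almost everywhere in $\mathbb B$, and $f_1,f_2$ have different distributions under $\nu$. Since they are bounded, some moment differs.

The expansion $\Theta(\eta f_i)=\sum_r(-\eta/2)^r\int f_i^r\,d\nu$ now yields a small fixed $\eta>0$ such that $g_i=\eta f_i$ satisfy $|g_i|\le1$ and
$$2\delta:=|\Theta(g_1)-\Theta(g_2)|>0.$$
Define $P_{g_1}$ and $P_{g_2}$ with the same small constant $\varepsilon$, and with $w$ midway between these two values.

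The Fourier transform of $f_i$ is $H_i\hat F$, and $\hat F$ is radial. Hence $\hat f_1(rv')=\hat f_2(rv)$ for all real $r$. So the image of $g_1\nu$ under $x\mapsto v'^\top x$ equals the image of $g_2\nu$ under $x\mapsto v^\top x$. The two images of $\nu$ also agree. By (5), a row with at most one entry has the same law under $(V',P_{g_1})$ and $(V,P_{g_2})$.

All $M$ draws fall in distinct rows with probability $\prod_{i<M}(1-i/n)\ge e^{-M^2/n}$. On this event, a blind rule has the same decision law in both models. As $S_0=\emptyset$, its two regrets are $\varepsilon\delta\,t(\hat q)$ and $\varepsilon\delta(1-t(\hat q))$, in some order. Therefore
$$\mathcal R(\hat q,V')+\mathcal R(\hat q,V)\ge\varepsilon\delta e^{-M^2/n}.$$
Averaging over $V$ proves the theorem. $\square$

### A.2 Proofs for Section 4

We use two standard facts about polynomials of degree at most $2d$ in at most $m$ variables. First, the usual coefficient norms and the sup norm on a fixed ball agree up to factors $C^d$. Second, Gelfond's inequality gives $\|FH\|\ge C^{-d}\|F\|\|H\|$ for these norms (Bombieri & Gubler, 2006, Lemma 1.6.11).

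Set
$$d_k(b)=\big\lfloor(b/k)^{1/(m-k)}\big\rfloor^k\quad(k<m),\qquad d_m(b)=\infty.$$
Then $1/d_k(b)\le C\rho_k(b)$.

**Lemma 2** *(i) If $d<d_k(b)$, then $\sigma(V)>0$ for almost every $V$.*

*(ii) If $2d<d_k(b)$ and the columns of $V$ are i.i.d. with a bounded density on $\mathbb B$, then*
$$\mathbb E\,\sigma(V)^{-c_0/d}\le C,\qquad c_0=2^{-m-1}.$$

*Proof of Lemma 2.* The matrix $\Phi$ is block diagonal, with one block $\Phi_r$ for each degree $r$. We use the same notation for $r>d$. Since $\Phi_0=1$, we have $\sigma\le1$.

To $\xi=(\xi_\beta)_{|\beta|=r}$ associate the homogeneous polynomial $H_\xi(u)=\sum_\beta\binom r\beta\xi_\beta u^\beta$. Let $t\in\mathbb R^b$ have at most $k$ nonzero entries. Applying the linear functional $x^\beta\mapsto\xi_\beta$ to $(x^\top Vt)^r$ gives
$$H_\xi(Vt)=\sum_\alpha\binom r\alpha(\Phi_r\xi)_\alpha t^\alpha.\tag{7}$$
Thus $\Phi_r\xi=0$ exactly when $H_\xi$ vanishes on every span of $k$ columns.

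*Part (i).* It suffices to find one real matrix $V$ for which $\Phi_r$ is injective for all $r<d_k(b)$. Each such block then has a maximal minor that is a nonzero polynomial in $V$. For $k=m$, any matrix of rank $m$ works.

For $k<m$, put $\ell=\lfloor(b/k)^{1/(m-k)}\rfloor$. Include the $k\ell^{m-k}\le b$ columns
$$(e_i,u)\in\mathbb R^k\times\mathbb R^{m-k},\qquad i\in[k],\quad u\in\{0,\dots,\ell-1\}^{m-k}.$$
Take $t\in\mathbb R^k$ with rationally independent coordinates. As $u_1,\dots,u_k$ vary, the sums $\sum_it_i(e_i,u_i)$ fill $\{t\}\times\mathbb G^{m-k}$, where
$$\mathbb G=\Big\{\sum_it_il_i:\ l_i\in\{0,\dots,\ell-1\}\Big\}$$
has $\ell^k$ elements. A polynomial of degree below $\ell^k$ that vanishes on this grid vanishes on $\{t\}\times\mathbb R^{m-k}$. Such $t$ are dense, so the polynomial is zero.

*Part (ii).* Let $J=\binom{2d+m-1}{m-1}$. By the proof of (i), some $J\times J$ submatrix $B(V)$ of $\Phi_{2d}(V)$ has a determinant that is not identically zero. This determinant has integer coefficients and is homogeneous of degree $2dJ$. We claim that
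$$\mathbb E|\det B(V)|^{-1/(4dJ)}\le C.\tag{8}$$

First let $F$ be a univariate polynomial of degree $r\ge1$ with leading coefficient $a$, and let $u$ be uniform on $[-1,1]$. For every complex $\zeta$, we have $\mathbb E|u-\zeta|^{-1/2}\le2$. Factoring $F$ and using the inequalities of Hölder and Jensen gives
$$\mathbb E|F(u)|^{-s}\le4^{sr}|a|^{-s}\qquad(0<s\le1/(2r)).$$
Integrating one coordinate at a time extends this to the cube $[-1,1]^m$. There $a$ and $r$ are the coefficient and total degree of the lexicographically leading term.

For a vector with a bounded density on $\mathbb B$, compare densities at $s=1/(2r)$ and then use Jensen's inequality. This gives the same bound with $4$ replaced by $C$. The case $r=0$ is trivial. Finally, integrate one column at a time. The degrees add to $2dJ$, and the last leading coefficient is a nonzero integer. This proves (8).

We next show that one small singular value of $\Phi$ forces many small singular values of $B$. Choose $r\le d$ and a unit vector $\xi$ with $\|\Phi_r\xi\|=\sigma$. For each homogeneous polynomial $F$ of degree $2d-r$, define $\xi_F$ by $H_{\xi_F}=FH_\xi$.

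By (7), $|H_\xi(Vt)|\le C^d\sigma$ for all $k$-sparse $t\in[-1,1]^b$. Applying (7) to $FH_\xi$ on each support, together with the two polynomial facts, gives
$$\|B\xi_F\|\le C^d\sigma\|F\|,\qquad\|\xi_F\|\ge C^{-d}\|F\|.$$
The vectors $\xi_F$ form a subspace of dimension at least $\binom{d+m-1}{m-1}\ge2^{1-m}J$. So at least $2^{1-m}J$ singular values of $B$ are at most $C^d\sigma$. All the others are at most $C^d$. Hence
$$|\det B|\le C^{dJ}\sigma^{2^{1-m}J}.$$
Combining this with (8) proves (ii). $\square$

**Lemma 3** *Suppose $\sigma=\sigma(V)>0$ and every estimate $\hat\gamma_\alpha(\psi)$ has error at most $\eta$. Given the data, the rule of Section 3.2 has regret at most*
$$C/d+C^db^C\eta/\sigma^2.$$

*Proof of Lemma 3.* We bound the errors in the loadings, the moments and the decision objective in turn.

*Loadings.* For the informed rule, put $L=I$ and $W=V$. For the blind rule, $W_0=\Sigma^{1/2}V$ is feasible in Step 1, so $\|\hat W^\top\hat W-W_0^\top W_0\|_F\le2b\eta$. Lemma 5.4 of Tu et al. (2016) implies that, for $m\times b$ matrices with $W_0$ of rank $m$, some orthogonal $O$ satisfies
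$$\|\hat W-OW_0\|_F\le2\|\hat W^\top\hat W-W_0^\top W_0\|_F/s_m(W_0).$$
Here $s_m$ is the $m$th singular value. Since $\Phi_1=V^\top$, we have $s_m(W_0)\ge\sigma/R$. Put $W=OW_0$ and $L=O\Sigma^{-1/2}$.

In both cases, $x'=Lx$ lies in $R\mathbb B$, the singular values of $L$ lie in $[1,R]$, and
$$W^\top x'=V^\top x,\qquad\|\hat W-W\|_F\le Cb\eta/\sigma.\tag{9}$$
The data, and hence $L$, remain fixed below.

*Moments.* Let $\xi_\beta(\psi)=\mathbb E[x'^\beta\psi]$. This vector is feasible in Step 1 and solves $\Phi(W)\xi=\gamma$. Substitution by $L$ has norm at most $C^d$ on polynomials of degree at most $d$, so $\sigma(W)\ge C^{-d}\sigma$. Also,
$$\|\Phi(\hat W)-\Phi(W)\|\le C^db^k\|\hat W-W\|_F.$$
Optimality of $\hat\xi$ gives $\|\Phi(\hat W)(\hat\xi-\xi)\|\le2\|\Phi(\hat W)\xi-\hat\gamma\|$. Since $\|\xi\|,\|\hat\xi\|\le C^d$, these bounds and (9) yield
$$\|\hat\xi-\xi\|\le C^db^C\eta/\sigma^2.$$

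Let $a,a_l,h_l$ be the functions $u\mapsto\mathbb E[K(u-x')\psi]$ for the three types of $\psi$. The coefficients $K_\beta(u)$ are bounded by $C^d$ on $R\mathbb B$. Thus $\hat a,\hat a_l,\hat h_l$ have uniform error at most $\eta_1=C^db^C\eta/\sigma^2$.

Overlap gives $a_l\ge\lambda(\mathbb Q_l)a/\Lambda>0$, and $|h_l|\le a_l$. Considering $a_l\le2\eta_1$ and $a_l>2\eta_1$ separately shows that
$$a_l\,\big|\mathrm{clip}(\hat h_l/\hat a_l)-h_l/a_l\big|\le4\eta_1.$$
Consequently,
$$|\hat F_l-ah_l/a_l|\le Cd^p\eta_1.\tag{10}$$

*Decision objective.* Let $\tilde f$ be the Lebesgue density of $x'$. Define $\tilde\mu(u,q)$ by evaluating $\mu(\cdot,q)$ at the projection of $L^{-1}u$ onto $\mathbb B$. For $q\in\mathbb Q_l$, overlap and Lipschitz continuity give
$$\big|a(u)h_l(u)/a_l(u)-a(u)\tilde\mu(u,q)\big|\le C\,\mathbb E\big[K(u-x')(\|u-x'\|+1/d)\big].$$
By (3), the right side has integral at most $C/d$ over $R\mathbb B$.

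The density $\tilde f$ is bounded and Lipschitz on an ellipsoid with semiaxes in $[1,R]$, and vanishes outside it. Hence $\|\tilde f(\cdot-w)-\tilde f\|_1\le C\|w\|$. Using (3) again gives $\int_{R\mathbb B}|a-\tilde f|\le C/d$. With (10), we obtain
$$\int_{R\mathbb B}\max_l\sup_{q\in\mathbb Q_l}\big|\hat F_l(u)-\tilde f(u)\tilde\mu(u,q)\big|\,du\le C/d+Cd^p\eta_1.\tag{11}$$

The true objective, multiplied by the density of $z$, is $\int\tilde f(u)\tilde\mu(u,q)p(z\mid W^\top u)\,du$. Maximizing an approximation loses at most twice its uniform error. Integrating over $z$, the regret is therefore at most twice the sum of (11) and
$$\sup_{u\in R\mathbb B}\|p(\cdot\mid\hat W^\top u)-p(\cdot\mid W^\top u)\|_1.$$
The derivative of the $j$th proxy density in its parameter has $L^1$ norm at most $\sqrt{G_j''}$, which is bounded on $[-R,R]$. So this last term is at most $Cb\|\hat W-W\|_F$. Now apply (9). $\square$

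**Lemma 4** *Suppose $M\ge k$ and $S\subseteq[b]$ has at most $k$ elements. The number $n_S$ of rows revealing all of $S$ satisfies*
$$\mathbb P(n_S<cN_k/b^k)\le Cb^k/N_k.$$

*Proof of Lemma 4.* We may enlarge $S$ to size $k$. Take $k$ disjoint batches of $\lfloor M/k\rfloor$ draws. Each batch hits a specified entry with probability at least $cM/(nb)$. Therefore $\mathbb En_S\ge cN_k/b^k$.

Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev & Proschan, 1983). The row indicators summed in $n_S$ are such functions, so $\mathrm{Var}(n_S)\le\mathbb En_S$. Chebyshev's inequality finishes the proof. $\square$

*Proof of Theorem 3.* If $d_k(b)\le2$, the bound follows from $\mathcal R\le2$. Otherwise, for each integer $i\ge1$, put $\eta_i=e^{-i^2}$. Take $d=d_k(b)-1$ if $k<m$, and $d=i+1$ if $k=m$.

By Assumption 4 and conditional independence, we can choose the $\phi_{j,r}$ so that every summand in Step 1 has bias at most $\eta_i/2$. The second moments are bounded uniformly in $V$ and $P$. By Lemma 4 and Chebyshev's inequality, all moment errors are then at most $\eta_i$ with probability at least $1-1/i$, once $n\ge n_i$. The numbers $n_i$ can be chosen increasing and independent of $V$ and $P$. Use the $i$th rule when $n_i\le n<n_{i+1}$.

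For $k<m$, Lemmas 2(i) and 3 give $\limsup\mathcal R\le C/d\le C\rho_k(b)$ for almost every $V$.

For $k=m$, almost every $V$ has an invertible $m\times m$ submatrix. Inverting the corresponding substitution gives $\sigma(V)\ge C_V^{-d}$, with $C_V$ independent of $d$. The bound of Lemma 3 then tends to zero.

Finally, $N_m\to\infty$ is equivalent to $M/n^{1-1/m}\to\infty$. If this fails, Theorem 1(i) with $k=m-1$ bounds the regret away from zero along a subsequence. $\square$

*Proof of Theorem 4.* If $k<m$, the definition of $k$ gives $N_{k+1}\le1$. The two parts of Theorem 1 therefore give the lower bound in (4). For $k=m$, part (ii) suffices.

For the upper bound, put $\zeta=1-k(1-\theta)>0$, so that $N_k\ge cn^\zeta$. For a small $\epsilon\in(0,c_0]$, choose
$$d=\Big\lfloor\min\Big\{\frac{d_k(b)}3,\ \frac{\epsilon^2\log n}{\log\log n}\Big\}\Big\rfloor,\qquad\eta=n^{-\zeta/4}.$$
If $n$ is large and $d<2$, then $\rho_k(b)\ge c$ and any rule suffices. We may thus assume $d\ge2$.

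Use the monic Hermite polynomials in Step 1. For $Z\sim\mathcal N(a,1)$ and $|a|\le1$,
$$\mathbb E\,\mathrm{He}_r(Z)=a^r,\qquad\mathbb E\,\mathrm{He}_r(Z)^2=\sum_{s=0}^r\binom rs^2s!\,a^{2(r-s)}\le2^rr!.$$
Each summand is therefore unbiased and has second moment at most $2^dd!$. There are at most $C^db^k$ moments. By Lemma 4, Chebyshev's inequality and a union bound, the probability that some error exceeds $\eta$ is at most
$$C^dd!\,b^{2k}n^{-\zeta/2},$$
uniformly in $V$ and $P$.

Lemma 2(ii) and Markov's inequality give
$$\mathbb P_V\big(\sigma(V)<n^{-\epsilon}\big)\le Cn^{-\epsilon c_0/d}\le C(\log n)^{-c_0/\epsilon}\le C/\log n.$$
For large $n$, we have $C^dd!\le n^\epsilon$. Using $b\le n^\epsilon$, Lemma 3, and the bound $2$ on the exceptional events, we obtain
$$\mathbb E_V\mathcal R(\hat q,V)\le\frac Cd+\frac C{\log n}+Cn^{C\epsilon-\zeta/4}.$$
The constant in the exponent does not depend on $\epsilon$. Fix $\epsilon$ so that $C\epsilon\le\zeta/8$. The right side is then at most a constant multiple of $\rho_k(b)+\log\log n/\log n$.

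When $\theta>1/2$ we have $k\ge2$, so the rule can be taken blind. $\square$
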